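# Finite length and optimal rates for stochastic coordinate primal-dual iterations with dynamic stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Yue, Tang and Peng proved almost sure convergence of a Krasnosel'skii–Mann iteration with randomly activated coordinates, and applied it to primal-dual splitting with dynamic stepsize. We show that for subanalytic data almost every bounded trajectory has finite length. Under a Hölder error bound with exponent $\alpha$, which such data always satisfy, the iterates converge at rate $k^{-\alpha/(1-\alpha)+o(1)}$. This doubles the known exponent for randomized fixed-point iterations and is optimal. The stepsizes need not converge: increments of order $1/k$ are allowed. For general variable metrics, no slower power works on all such problems. The results apply to minibatch and asynchronous distributed primal-dual methods.

**MR Subject Classification** 47H09, 90C25, 32B20

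## 1 Introduction

We study randomized splitting methods for
$$\min_{x\in\mathcal X}\ f(x)+g(x)+h(Dx). \tag{1.1}$$
Here $D:\mathcal X\to\mathcal Y$ is a linear map between Euclidean spaces, $f,g,h$ are proper, closed and convex, and $\nabla f$ is $\beta$-Lipschitz.

Wen, Yue, Tang and Peng [1] considered the method of Condat [2] and Vũ [3] with varying stepsizes. Their main result, [1, Theorem 4.1], gives almost sure convergence when only a random set of coordinates is updated at each step. Closely related theorems are due to Bianchi, Hachem and Iutzeler [4] and to Combettes and Pesquet [5]. These arguments show that the *squared* residuals are summable. Changing the stepsizes changes the metric, and this is usually handled by a summability condition [6, 7].

Under a Hölder error bound with exponent $\alpha<1$, Borwein, Li and Tam [8] proved the rate $k^{-\alpha/(2(1-\alpha))}$ for deterministic averaged iterations, including semialgebraic ones. More general error bounds are treated in [9]. Yang, Jiang, Liu and Yue [10] recently obtained the same exponent almost surely for a class of randomized algorithms. The doubled exponent holds for the deterministic proximal point method under a growth condition that excludes skew operators [11]. Finite length is classical for descent methods [12], but primal-dual iterations are not descent methods.

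This paper makes three contributions.

(I) For subanalytic data, we prove that the residuals of the randomized iteration are themselves summable, and we obtain every exponent below $\alpha/(1-\alpha)$. This covers the LASSO, $\ell_1$-regularized logistic regression and all semialgebraic problems, with no strong convexity, uniqueness or nondegeneracy assumption.

(II) We allow metrics whose increments are $O(1/k)$, or $O(k^{-\nu})$ with $\nu>1-\alpha/2$. Such metrics may have infinite variation and no limit. When the solution is unique we find the exact threshold, $\nu>1-\alpha$.

(III) We show by examples that the exponent is optimal and that subanalyticity cannot be dropped. We also show that [1, Theorem 3.2], which does not restrict the increments, is false as stated.

Subanalyticity is an additional hypothesis compared with [1]. We treat the forward-backward families used in the applications of [1], with deterministic parameters, rather than arbitrary convergent sequences of operators. Our condition on the increments neither implies nor follows from summability.

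Section 2 collects tools. Section 3 states the main theorem and Section 4 proves it. Section 5 returns to Problem (1.1), and Section 6 contains the examples.

## 2 Preliminaries

We use standard facts on monotone operators from [18], and write $\|z\|_Q^2=\langle Qz,z\rangle$. The letter $C$ denotes a constant that may change from line to line.

**Definition 2.1.** An operator is *subanalytic* (respectively *semialgebraic*) if its graph is a subanalytic (respectively semialgebraic) set.

Examples are subdifferentials of semialgebraic convex functions and gradients of real analytic functions.

**Lemma 2.1** ([15, 16] and [17, §2.6]).

(i) *Semialgebraic sets and bounded subanalytic sets are globally subanalytic. The globally subanalytic sets are closed under first-order definitions, in particular under projections and convex hulls. A globally subanalytic family of nonempty sets has a globally subanalytic selection.*

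(ii) *A globally subanalytic function of one variable is given, for small $t>0$, by a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{j/m}$ with $j_0\in\mathbb Z$.*

(iii) *Let $\phi,\psi$ be continuous, with $\psi^{-1}(0)\subset\phi^{-1}(0)$. If they are subanalytic on a closed ball, then $|\phi|\le C|\psi|^\alpha$ there for some $\alpha\in(0,1)$. If they are semialgebraic on the whole space, then $|\phi(z)|\le C(1+\|z\|)^b|\psi(z)|^\alpha$ for some $b$ and some $\alpha\in(0,1)$.*

The next fact is standard.

**Lemma 2.2.** *Let $X_k\ge0$ be random variables, $(\mathcal F_k)$ a filtration and $Y_k=\mathbb E[X_k\mid\mathcal F_k]$. Then $\sum X_k<\infty$ almost surely on $\{\sum Y_k<\infty\}$.*

*Proof.* For every $c>0$ we have $\mathbb E\sum_kX_k\mathbf 1_{\{Y_0+\dots+Y_k\le c\}}\le c$. ∎

## 3 A randomized splitting algorithm with dynamic stepsize

### 3.1 The algorithm and its convergence

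Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_J$ be a product of Euclidean spaces. We seek a point of $S=\operatorname{zer}(A+B)$ using the operators
$$T^k=(P_k+A)^{-1}(P_k-B).$$

**Algorithm 1.** Fix $z^0\in\mathcal Z$. At step $k$, draw a set $\zeta^{k+1}\subset\{1,\dots,J\}$ and put
$$z_j^{k+1}=\begin{cases}z^k_j+\rho_k(T^kz^k-z^k)_j,&j\in\zeta^{k+1},\\ z_j^k,&\text{otherwise.}\end{cases}$$

**Assumption 3.1.**

1. $A$ is maximally monotone, $S\neq\emptyset$, and $B:\mathcal Z\to\mathcal Z$ satisfies, for some self-adjoint $L\succeq0$,
$$\langle Bz-Bz',z-z'-v\rangle\ge-\tfrac14\langle Lv,v\rangle\quad\text{for all }z,z',v. \tag{3.1}$$
2. $P_k$ and $\rho_k$ are deterministic, $P_k$ is self-adjoint and block diagonal, and for some $\varepsilon_0\in(0,1)$,
$$\varepsilon_0I\preceq P_k\preceq\varepsilon_0^{-1}I,\qquad\rho_k\ge\varepsilon_0,\qquad(1-\tfrac{\rho_k}2)P_k-\tfrac14L\succeq\varepsilon_0I.$$
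3. The $\zeta^k$ are i.i.d., and $p_j=\mathbb P(j\in\zeta^1)>0$ for every $j$.
4. $A$ and $B$ are subanalytic.

Taking $v$ proportional to $Bz-Bz'$ in (3.1) shows that $B$ is cocoercive, hence Lipschitz. Item 2 gives $\rho_k\le2-2\varepsilon_0^2$. By Lemma 2.1(iii), every compact $K\subset\mathcal Z$ admits an $\alpha\in(0,1)$ with
$$\operatorname{dist}(z,S)\le C\|z-(I+A+B)^{-1}z\|^\alpha\qquad(z\in K). \tag{3.2}$$

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\|P_{k+1}-P_k\|=O(k^{-\nu})$ with $0<\nu\le1$. Let the compact set $K$ and $\alpha\in(0,1)$ satisfy (3.2). Put*
$$\gamma^*=\frac{\nu}{1-\alpha}\ \text{ if $S$ is a singleton},\qquad\gamma^*=\frac{2\nu-1}{1-\alpha}\ \text{ otherwise}.$$
*Assume $\gamma^*>1$, which is automatic for $\nu=1$. Then, almost surely on the event that $z^k\in K$ for all large $k$, the sequence converges to some $z^\infty\in S$, and for every $\gamma\in(1,\gamma^*)$,*
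$$\sum_kk^{2\gamma-1}\|z^k-T^kz^k\|^2<\infty,\qquad\|z^k-z^\infty\|\le\sum_{l\ge k}\|z^{l+1}-z^l\|=o(k^{1-\gamma}). \tag{3.3}$$

For $\nu=1$, apply the theorem to all closed balls with rational centre and radius. It follows that almost every bounded trajectory has finite length and satisfies
$$\|z^k-z^\infty\|\le k^{-\frac{\alpha}{1-\alpha}+o(1)},\qquad\min_{l\le k}\|z^l-T^lz^l\|\le k^{-\frac1{1-\alpha}+o(1)}, \tag{3.4}$$
where $\alpha$ is any exponent for which (3.2) holds near $z^\infty$. Boundedness is often automatic.

**Proposition 3.2.** *Under Assumption 3.1, $(z^k)$ is almost surely bounded in each of the following cases:*

(a) *$\sum\|P_{k+1}-P_k\|<\infty$;*

(b) *$\operatorname{dom}A$ is bounded;*

(c) *$A$ and $B$ are semialgebraic and $\|P_{k+1}-P_k\|=o(1/k)$.*

**Corollary 3.3.** *Let $T$ be $\vartheta$-averaged and subanalytic, with a fixed point, and let $(\beta_k)$ lie in a compact subset of $(0,1/\vartheta)$. With sampling as in Assumption 3.1, update the active blocks by $z_j^{k+1}=z_j^k+\beta_k(Tz^k-z^k)_j$. Then almost surely the trajectory has finite length and satisfies (3.4), with $T$ in place of $T^l$.*

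*Proof.* Write $T=I+2\vartheta((I+A)^{-1}-I)$ with $A$ maximally monotone. The graphs of $A$ and $T$ are related by a linear isomorphism. Take $B=0$, $L=0$, $P_k=I$ and $\rho_k=2\vartheta\beta_k$. ∎

### 3.2 First estimates

Let $\mathcal F_k=\sigma(\zeta^1,\dots,\zeta^k)$, $\Pi=\operatorname{diag}(p_jI)$ and $Q_k=\Pi^{-1}P_k$. This weighting of the blocks is the one used in [4, 5]. To a point $z$ and an index $k$ we attach
$$r=z-T^kz,\qquad w=P_kr,\qquad v=w-\tfrac14Lr,$$
and we write $r^k,w^k,v^k$ when $z=z^k$.

We have $w-Bz\in A(z-r)$. For any two points, with possibly different indices, monotonicity of $A$ and (3.1) therefore give
$$\langle w-w',z-z'\rangle\ge\langle v-v',r-r'\rangle. \tag{3.5}$$
Assumption 3.1 gives
$$\langle v,r\rangle-\tfrac{\rho_k}2\langle w,r\rangle\ge\varepsilon_0\|r\|^2. \tag{3.6}$$
Taking $z'\in S$, so that $r'=0$, yields $\|r\|\le C\operatorname{dist}(z,S)$. Also $w-Bz+B(z-r)$ is an element of $(A+B)(z-r)$ of norm at most $C\|r\|$, so
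$$\|z-(I+A+B)^{-1}z\|\le C\|r\|. \tag{3.7}$$

Since $P_k$ is block diagonal, every $\mathcal F_k$-measurable $y$ satisfies
$$\mathbb E[\|z^{k+1}-y\|^2_{Q_k}\mid\mathcal F_k]=\|z^k-y\|_{Q_k}^2-2\rho_k\langle w^k,z^k-y\rangle+\rho_k^2\langle w^k,r^k\rangle. \tag{3.8}$$
Put $\pi_k=\prod_{i<k}(1+\varepsilon_0^{-1}\|P_{i+1}-P_i\|)$, so that $Q_{k+1}/\pi_{k+1}\preceq Q_k/\pi_k$. For $z^*\in S$ we obtain the supermartingale inequality
$$\mathbb E\big[\pi_{k+1}^{-1}\|z^{k+1}-z^*\|_{Q_{k+1}}^2\mid\mathcal F_k\big]\le\pi_k^{-1}\big(\|z^k-z^*\|_{Q_k}^2-2\varepsilon_0^2\|r^k\|^2\big). \tag{3.9}$$

Finally, fix $z^\circ\in S$ and let $K_R=\{z:\|z_j-z_j^\circ\|\le R\text{ for all }j\}$. Suppose $z^0$ and $\operatorname{dom}A$ lie in $K_R$. Then every iterate lies in $K_{R'}$ with $R'=R/\varepsilon_0^2$, because $|1-\rho_k|R'+\rho_kR\le R'$. This proves Proposition 3.2(b), with a deterministic bound.

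## 4 Coordinate descent: proof of the main theorem

A coordinate update need not be nonexpansive, and the residual need not decrease along a trajectory. We therefore study the conditional mean of the iterates, restarted at a random time. Over about $\sqrt N$ steps, the net velocity of this mean controls the mean-square residual, including its variance. Subanalyticity prevents that velocity from cancelling over longer intervals. Since the mean cannot travel far, the residual must be small.

### 4.1 A three-point inequality

For triples $\xi=(z,w,e)$ and $\xi'=(z',w',e')$ in $\mathcal Z\times\mathcal Z\times[0,\infty)$, put
$$q(\xi,\xi')=\langle w-w',z-z'\rangle+e^2+e'^2.$$
The next proof compares a configuration with a slightly rescaled one, in the spirit of the estimate of Bénilan and Crandall [13] for homogeneous operators.

**Lemma 4.1.** *Let $\Gamma$ be a nonempty bounded subanalytic set of triples with $q\ge0$ on $\Gamma\times\Gamma$. For every $z^*\in\mathcal Z$ and rational $\varepsilon>0$ there is an integer $n\ge1$ with the following property. If $\xi_0,\xi_1,\xi_2\in\Gamma$, $\lambda\ge1$ and $\mu\ge0$ satisfy $\|w_i\|\le\mu$, $e_i\le\mu$ and $\|z_i-z_j\|\le\lambda\mu$, then*
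$$|\langle w_1-w_0,z_2-z_0\rangle|\le n\lambda^{1-1/n}\mu^2+\sqrt{\lambda^\varepsilon\mu\varsigma\mathbf q}, \tag{4.1}$$
*where $\varsigma=\lambda\mu+\|z_0-z^*\|$ and $\mathbf q=\mu^2+\sum_{i<j}q(\xi_i,\xi_j)$.*

*Proof.* For $t\in(0,1]$, let $\phi(t)$ be the supremum of
$$\Big(|\langle w_1-w_0,z_2-z_0\rangle|-\sqrt{\lambda^\varepsilon\mu\varsigma\mathbf q}\Big)_+\Big/(\lambda\mu^2)$$
over all admissible data with $\lambda=1/t$ and $\mu>0$. This function is globally subanalytic and at most $2$. By Lemma 2.1(ii), it suffices to prove that $\phi(t)\to0$ as $t\to0$.

Suppose not. Then we can select globally subanalytic data $\xi_i(t),\mu(t)$ for which the quotient stays above a positive constant as $t\to0$. Constants below may depend on this selection.

Write $\mathcal D=t\,d/dt$. A Puiseux series $F$ satisfies $\mathcal DF=O(\|F\|)$ and
$$F(te^x)=F(t)+x\mathcal DF(t)+O(x^2\|F(t)\|)\qquad(|x|\le1).$$
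Apply this to $w_i=O(\mu)$, $e_i=O(\mu)$ and $z_i-z^*=O(\varsigma)$. For $i\ne j$ we get
$$0\le q(\xi_i(te^x),\xi_j(t))\le C\mathbf q+x\Lambda_{ij}+Cx^2\mu\varsigma,$$
where $\Lambda_{ij}=\langle\mathcal Dw_i,z_i-z_j\rangle+\langle w_i-w_j,\mathcal Dz_i\rangle$. Since $\mathbf q\le13\mu\varsigma$, we may take $x=\pm(\mathbf q/(13\mu\varsigma))^{1/2}$. This gives $|\Lambda_{ij}|\le C\sqrt{\mu\varsigma\mathbf q}$.

Put $W_i=w_i-w_0$ and $Z_i=z_i-z_0$, and let $a$ be the leading exponent of $\mu$. Then $W_i=O(t^a)$ and $Z_i=O(t^{a-1})$. A Puiseux series $F=O(t^b)$ satisfies $\mathcal DF=bF+o(t^b)$. Hence
$$\begin{aligned}\Lambda_{10}-\Lambda_{12}+\Lambda_{02}&=\langle\mathcal DW_1,Z_2\rangle+\langle W_2,\mathcal DZ_1\rangle\\&=a\langle W_1,Z_2\rangle+(a-1)\langle W_2,Z_1\rangle+o(\lambda\mu^2).\end{aligned}$$
On the other hand,
$$\langle W_1,Z_2\rangle+\langle W_2,Z_1\rangle=q(\xi_0,\xi_1)+q(\xi_0,\xi_2)-q(\xi_1,\xi_2)-2e_0^2=O(\mathbf q).$$
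Subtracting $a-1$ times this identity gives $|\langle W_1,Z_2\rangle|\le C\sqrt{\mu\varsigma\mathbf q}+o(\lambda\mu^2)$. Since $C\le\lambda^{\varepsilon/2}$ for small $t$, the quotient tends to zero, a contradiction. ∎

### 4.2 The mean trajectory

In this subsection $\operatorname{dom}A$ is bounded, so $z^k$ and $r^k$ are bounded by a deterministic constant.

We first build a set $\Gamma$ that contains averages of iterates, following the idea of the transportation formula [14]. Let $G$ consist of the pairs $(z,w)$ in a large ball such that $w\in Az'+Bz''$ for some $z',z''$ within distance $3\|w\|/\varepsilon_0$ of $z$. This set is bounded and subanalytic, and it contains $(z^k-s\Pi r^k,w^k)$ for $0\le s\le2$. Monotonicity of $A$ and (3.1) give a constant $C_0$ with
$$\langle w-\hat w,z-\hat z\rangle\ge-C_0(\|w\|^2+\|\hat w\|^2)\quad\text{on }G\times G.$$

Let $\hat G$ be the convex hull of $\{(z,w,\langle w,z\rangle+C_0\|w\|^2):(z,w)\in G\}$. Any two generators $(z,w,\phi)$ and $(\hat z,\hat w,\hat\phi)$ satisfy $\phi+\hat\phi\ge\langle w,\hat z\rangle+\langle\hat w,z\rangle$. This inequality is affine in each point, so it holds on $\hat G\times\hat G$. In particular $\phi\ge\langle w,z\rangle$ on $\hat G$, and
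$$\Gamma=\{(z,w,e):e\ge0,\ (z,w,\langle w,z\rangle+e^2)\in\hat G\}$$
satisfies the hypotheses of Lemma 4.1.

Put $N_k=\lceil k^\nu\rceil$ and
$$X_k=\frac1{N_k}\sum_{l=k+N_k}^{k+2N_k-1}\|r^l\|^2.$$

**Proposition 4.2.** *Let Assumption 3.1 hold, let $\operatorname{dom}A$ be bounded, and let $\|P_{k+1}-P_k\|=O(k^{-\nu})$. For every $z^*\in S$, rational $\varepsilon\in(0,\frac1{10}]$ and $M>0$ there is $k_*$ such that, for all $k\ge k_*$ and every possible value of $z^k$,*
$$\mathbb E[X_k\mid\mathcal F_k]\le N_k^{-2+8\varepsilon}\|z^k-z^*\|^2+N_k^{-M}. \tag{4.2}$$

*Proof.* Fix a large time $k_0$ and condition on the history up to $k_0$. Write $N=N_{k_0}$ and $d=\|z^{k_0}-z^*\|$. Constants will not depend on $k_0$ or on this history. For $k_0\le k\le k_0+3N$, the hypothesis and (3.9) give
$$\|P_{k+1}-P_k\|\le C/N,\qquad\mathbb E\|z^k-z^*\|^2\le Cd^2. \tag{4.3}$$
Take $n$ from Lemma 4.1 and set
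$$\theta=\min\{\tfrac\varepsilon2,\tfrac1{3n}\},\qquad\ell=N^{1-\theta},\qquad\lambda_0=N^{1/2-\theta},\qquad b=\lceil2\ell/\varepsilon_0\rceil+1.$$
Let $\lambda_*$ be the number of the form $2^i\lambda_0$ in $(\frac12N^{1-3\varepsilon},N^{1-3\varepsilon}]$. Each of $\ell/N$, $\lambda_0^2/\ell$, $\lambda_*/\ell$ and $\lambda_0^{-1/n}$ is at most $N^{-\theta}$.

**Claim.** Let $I\subset[k_0,k_0+3N]$ be an interval of at least $N$ integers, and obtain $I'$ by removing $b$ integers from each end. For large $N$,
$$\eta\ge N^{-1+4\varepsilon}d\ \text{ and }\ \sum_{k\in I}\mathbb E\|r^k\|^2\le N\eta^2\quad\Longrightarrow\quad\sum_{k\in I'}\mathbb E\|r^k\|^2\le N^{1-\theta/3}\eta^2.$$

The Claim implies (4.2). Start with the whole interval and a constant $\eta$. Repeatedly replace $I$ by $I'$ and $\eta^2$ by $\max\{N^{-\theta/3}\eta^2,N^{-2+8\varepsilon}d^2\}$. After $\lceil3(M+1)/\theta\rceil$ rounds, $\eta^2$ is at most the right side of (4.2). The interval still contains $[k_0+N,k_0+2N]$, because $b=o(N)$. It remains to prove the Claim.

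*Step 1: restarting at a random time.* Write $I=[i_1,i_2]$. Choose $m$ uniformly from $\{i_1,\dots,i_2-b\}$, independently of the algorithm. From now on $\mathbb E$ also averages over $m$. Both $\mathbb E_m$ and a bar denote conditional expectation given $m$ and $\mathcal F_m$.

Put $t_k=\sum_{i=m}^{k-1}\rho_i$. For $t\in[0,2\ell]$, define $k=k(t)\in I$ by $t_k\le t<t_{k+1}$, and set
$$z(t)=\bar z^k-(t-t_k)\Pi\bar r^k,\quad w(t)=\bar w^k,\quad Q(t)=Q_k,\quad a(t)=\mathbb E_m\|r^k\|^2.$$
The curve $z(\cdot)$ interpolates the points $\bar z^k$ linearly, and
$$w=-Q\dot z,\qquad\|\dot z\|^2+\|w\|^2\le Ca,\qquad\|Q(t)-Q(t')\|\le\frac{C(1+|t-t'|)}N.$$

Write $\mathbb M[\phi]=\ell^{-1}\mathbb E\int_0^\ell\phi(t)\,dt$. For fixed $t$ and $k$, at most $1+2/\varepsilon_0$ values of $m$ give $k(t)=k$. For each $k\in I'$, at least $\ell/2-1$ values of $m\le k$ give $t_{k+1}\le\ell$. Therefore
$$\mathbb E\,a(t)\le C\eta^2\quad(0\le t\le2\ell),\qquad\frac1N\sum_{k\in I'}\mathbb E\|r^k\|^2\le C\,\mathbb M[a]. \tag{4.4}$$
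By (4.3) and Jensen's inequality, also $\mathbb E\|z(t)-z^*\|^2\le Cd^2$.

*Step 2: the variance.* Define
$$V_k=\mathbb E_m\|z^k-\bar z^k\|_{Q_k}^2,\quad V_k^+=\mathbb E_m\|z^{k+1}-\bar z^{k+1}\|_{Q_k}^2,\quad\kappa_k=\mathbb E_m\langle w^k,z^k-\bar z^k\rangle.$$
Applying (3.5) to two independent copies of $z^k$ shows that $\kappa_k\ge0$. Identity (3.8) with $y=\bar z^k$ gives
$$V_k^+-V_k=-2\rho_k\kappa_k+\rho_k^2\mathbb E_m\langle w^k,r^k\rangle-\rho_k^2\langle\bar w^k,\Pi\bar r^k\rangle. \tag{4.5}$$

Let $\mathcal E=\sum_{k=m}^{k(2\ell)}\mathbb E_m\|r^k\|^2$, so that $\mathbb E\mathcal E\le C\ell\eta^2$. We have $V_m=0$ and $|V_{k+1}-V_k^+|\le CV_k^+/N$. Thus (4.5) yields $V_k^+\le C\mathcal E$, and then, for $k'\le k(2\ell)$,
$$\sum_{k=m}^{k'}(V_k^+-V_k)\ge-CN^{-\theta}\mathcal E,\qquad\sum_{k=m}^{k'}\kappa_k\le C\mathcal E. \tag{4.6}$$

The pair $(z(t),w(t))$ is the conditional mean of $(z^k-(t-t_k)\Pi r^k,w^k)$, which takes finitely many values in $G$. Hence $\xi(t)=(z(t),w(t),e(t))\in\Gamma$ for some $e(t)$ with $e(t)^2\le\kappa_k+Ca(t)$. By (4.6),
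$$\mathbb E\int_0^{2\ell}e(t)^2dt\le C\ell\eta^2. \tag{4.7}$$

*Step 3: time shifts.* Put
$$\Delta_s(t)=z(t+s)-z(t),\qquad q_0(t,t')=\langle w(t)-w(t'),z(t)-z(t')\rangle.$$
We have $w(t+s)-w(t)=-Q(t)\dot\Delta_s(t)-(Q(t+s)-Q(t))\dot z(t+s)$. Integrating, and accounting for the jumps of $Q$, gives
$$\begin{aligned}\int_x^{x+\ell}q_0(t,t+s)\,dt\le{}&C\|\Delta_s(x)\|^2+\frac CN\sum_{x<t_k\le x+\ell}\|\Delta_s(t_k)\|^2\\&+\frac{C(1+s)}N\int_x^{x+\ell}\|\dot z(t+s)\|\,\|\Delta_s(t)\|\,dt.\end{aligned}$$
Since $\|\Delta_s(t)\|^2\le Cs\int_t^{t+s}a$, the sum over $t_k$ is at most $Cs(1+s)\int_0^{2\ell}a$. By (4.4), the right side has expectation at most $C(1+s)^2\eta^2$. Thus
$$\mathbb M[q_0(t+x,t+x')]\le C\lambda^2\eta^2/\ell\qquad(1\le\lambda\le\lambda_*,\ \ x,x'\in[0,2\lambda]). \tag{4.8}$$

*Step 4: the net velocity controls the residual.* Put $\Phi(\lambda)=\mathbb M[\|\Delta_\lambda\|^2]/\lambda^2$. We show that
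$$\mathbb M[a]\le C\eta\sqrt{\Phi(\lambda_0)}+CN^{-\theta}\eta^2. \tag{4.9}$$

With $k=k(t)$, let $u(t)=\bar z^k-z(t)=(t-t_k)\Pi\bar r^k$ and
$$\psi(t)=\mathbb E_m\langle v^k,r^k\rangle-\kappa_k-\langle w(t),u(t)\rangle.$$
Average (3.5) over the product of the conditional laws of $z^{k(t)}$ and $z^{k(t')}$. After rearranging,
$$\psi(t)+\psi(t')\le q_0(t,t')+\chi(t,t')+\chi(t',t), \tag{4.10}$$
where $\chi(t,t')=\langle\bar v^{k(t)},\bar r^{k(t')}\rangle-\langle u(t),w(t')\rangle$. Put $t'=t+s$, apply $\mathbb M$, and average over $s\in[0,\lambda_0]$.

For the left side, (4.5) and (3.6) give
$$\begin{aligned}\int_{t_k}^{t_{k+1}}\psi&=\rho_k\mathbb E_m\Big[\langle v^k,r^k\rangle-\tfrac{\rho_k}2\langle w^k,r^k\rangle\Big]+\tfrac12(V_k^+-V_k)\\&\ge\varepsilon_0\int_{t_k}^{t_{k+1}}a+\tfrac12(V_k^+-V_k).\end{aligned}$$
Also $\psi\le Ca$, because $\kappa_k\ge0$. Summing over $m\le k\le k(\ell+s)$ and using (4.6), we get
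$$\int_s^{\ell+s}\psi\ge\varepsilon_0\int_0^\ell a-CN^{-\theta}\mathcal E-Ca(\ell+s)-C\int_0^sa.$$
So the averaged left side of (4.10) is at least $2\varepsilon_0\mathbb M[a]-CN^{-\theta}\eta^2$.

On the right side, $q_0$ contributes at most $CN^{-\theta}\eta^2$ by (4.8). Put $y(t)=Q(0)u(t)-\Pi^{-1}\bar v^{k(t)}$. Then $\|y\|^2\le Ca$ and
$$\chi(t,t')=\langle y(t),\dot z(t')\rangle+O\big(N^{-\theta}(a(t)+a(t'))\big).$$
The average of $\langle y(t),\dot z(t+s)\rangle$ over $s$ is $\langle y(t),\Delta_{\lambda_0}(t)\rangle/\lambda_0$. In the term $\langle y(t+s),\dot z(t)\rangle$, first shift $t$ by $\lambda_0-s$, which changes $\mathbb M$ by $O(\lambda_0\eta^2/\ell)$. Its average over $s$ is then $\langle y(t+\lambda_0),\Delta_{\lambda_0}(t)\rangle/\lambda_0$. The Cauchy–Schwarz inequality now gives (4.9).

*Step 5: doubling the time scale.* We show that
$$\Phi(\lambda)-\Phi(2\lambda)\le CN^{-\theta}\eta^2\qquad(\lambda_0\le\lambda\le\lambda_*). \tag{4.11}$$

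Let $Y(t)=z(t+2\lambda)-2z(t+\lambda)+z(t)$. The parallelogram identity for $\Delta_\lambda(t)$ and $\Delta_\lambda(t+\lambda)$ gives
$$\Phi(\lambda)-\Phi(2\lambda)\le\frac{\mathbb M[\|Y\|^2]}{4\lambda^2}+\frac{C\lambda\eta^2}{\ell}. \tag{4.12}$$
Since $Y(t)=\int_0^\lambda(\dot z(t+\lambda+x)-\dot z(t+x))\,dx$ and $Q(0)\dot z=-w+O(N^{-\theta}\|\dot z\|)$,
$$\varepsilon_0\|Y(t)\|^2\le\int_0^\lambda|\langle w(t+\lambda+x)-w(t+x),Y(t)\rangle|\,dx+CN^{-\theta}\Big(\int_t^{t+2\lambda}\|\dot z\|\Big)^2. \tag{4.13}$$

Fix $x\in[0,\lambda]$. The vector $Y(t)$ is the combination, with coefficients $1,-2,1$, of the vectors $z(t+i\lambda)-z(t+x)$ for $i=0,1,2$. For each $i$, apply Lemma 4.1 to
$$\xi_0=\xi(t+x),\qquad\xi_1=\xi(t+\lambda+x),\qquad\xi_2=\xi(t+i\lambda),$$
with $\mu=\sum_{j=0}^2(\|w_j\|+e_j)+\lambda^{-1}\int_t^{t+2\lambda}\|\dot z\|$. By (4.4), (4.7), (4.8) and $d\le N^{1-4\varepsilon}\eta$,
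$$\begin{aligned}\mathbb M[\mu^2]&\le C\eta^2,\\ \mathbb M[\mathbf q]&\le C(1+\lambda^2/\ell)\eta^2\le C\lambda^2N^{-1+2\theta}\eta^2,\\ \mathbb M[\lambda^\varepsilon\mu\varsigma]&\le CN^\varepsilon(\lambda\eta^2+d\eta)\le CN^{1-2\varepsilon}\eta^2.\end{aligned}$$
Hence (4.1) and Cauchy–Schwarz give
$$\mathbb M\big[|\langle w_1-w_0,z_2-z_0\rangle|\big]\le C\lambda\eta^2(\lambda^{-1/n}+N^{\theta-\varepsilon})\le C\lambda N^{-\theta}\eta^2.$$
Inserting this in (4.13) and (4.12) proves (4.11).

*Step 6: conclusion.* At the largest scale,
$$\Phi(\lambda_*)\le Cd^2/\lambda_*^2\le CN^{-2\varepsilon}\eta^2.$$
Summing (4.11) over $O(\log N)$ doublings gives $\Phi(\lambda_0)\le CN^{-\theta}\eta^2\log N$. The Claim follows from (4.9) and (4.4). ∎

### 4.3 Almost sure estimates

*Proof of Theorem 3.1.* Consider two properties of a trajectory:

- $\mathrm R(\gamma)$: $\ \sum_kk^{2\gamma-1}\|r^k\|^2<\infty$.
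- $\mathrm D(\delta)$: $\ \sum_kk^{2\delta-1}\|z^k-z^*\|^2<\infty$ for some $z^*\in S$, which may depend on the trajectory.

We prove two implications, valid almost surely on the event in the theorem. It suffices to use rational exponents, so only countably many null sets occur.

**(I) $\mathrm D(\delta)$ implies $\mathrm R(\gamma)$ for all $\gamma<\delta+\nu$.**

First let $\operatorname{dom}A$ be bounded. Choose $\varepsilon$ with $\gamma\le\delta+\nu(1-4\varepsilon)$ and $M$ with $\nu M>2\gamma$. The left side of (4.2) is a deterministic function of $z^k$, and (4.2) holds for every value of $z^k$. We may therefore use it with the point $z^*$ belonging to the given trajectory. This gives
$$\sum_kk^{2\gamma-1}\mathbb E[X_k\mid\mathcal F_k]<\infty.$$
By Lemma 2.2, $\sum k^{2\gamma-1}X_k<\infty$. Each large index $l$ occurs in $X_k$ for at least $l^\nu/C$ values of $k$, all comparable to $l$. Hence $\mathrm R(\gamma)$ holds.

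In general, let $A_R=A+\partial\iota_{K_R}$ for $R\in\mathbb N$, where $\iota_{K_R}$ is the indicator function of $K_R$. This operator is maximally monotone, since $z^\circ\in\operatorname{dom}A\cap\operatorname{int}K_R$. If $y\in Az$ and $y'\in\partial\iota_{K_R}(z)$, then
$$R\|y'\|\le\langle y',z-z^\circ\rangle\le\langle y+y'+Bz^\circ,z-z^\circ\rangle.$$
So bounded parts of the graph of $A_R$ are projections of bounded subanalytic sets, and $A_R$ is subanalytic. Moreover $S\cap K_R\subset\operatorname{zer}(A_R+B)$.

On a bounded trajectory, $T^kz^k$ is bounded too. For large $R$ the trajectory therefore coincides with the one generated by $A_R$ from the same draws, and $z^*\in K_R$. The bounded case now applies.

**(II) $\mathrm R(\gamma)$ implies $\mathrm D(\delta)$ for all $\delta<\alpha\gamma$ if $S$ is a singleton. In general, it implies $\mathrm D(\delta)$ for all $\delta<\alpha\gamma+\nu-1$, provided this number is positive.**

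By (3.2) and (3.7), for large $k$,
$$\operatorname{dist}(z^k,S)^2\le C\|r^k\|^{2\alpha}\le Ck^{-2\alpha\gamma}(1+k^{2\gamma}\|r^k\|^2).$$
Thus $\sum k^{2\delta-1}\operatorname{dist}(z^k,S)^2<\infty$ for all $\delta<\alpha\gamma$, which settles the singleton case. By Cauchy–Schwarz, also $\sum k^{\delta-1}\operatorname{dist}(z^k,S)<\infty$ for all $\delta<\alpha\gamma$.

Let $\omega_k=\max_{k\le l\le k+3N_k}\|z^l-z^k\|$. Apply (3.9) from time $k$ onwards, with $z^*$ the projection of $z^k$ onto $S$. Since $\pi_{k+3N_k}/\pi_k\le C$, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P(\omega_k>x\mid\mathcal F_k)\le C\operatorname{dist}(z^k,S)^2/x^2.$$
Hence $\mathbb E[\omega_k\mid\mathcal F_k]\le C\operatorname{dist}(z^k,S)$. Lemma 2.2 yields $\sum k^{\delta-1}\omega_k<\infty$.

Define $l_0=1$ and $l_{i+1}=l_i+N_{l_i}$, and let $d_i$ be the diameter of $\{z^l:l_i\le l\le l_{i+1}\}$. For $l_{i-1}\le k<l_i$ we have $l_{i+1}\le k+3N_k$, and so $d_i\le2\omega_k$. It follows that $\sum_il_i^{\delta+\nu-1}d_i<\infty$.

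When $\delta+\nu-1>0$, the trajectory therefore converges, and $\|z^k-z^\infty\|=O(k^{-(\delta+\nu-1)})$. Its limit lies in $S$, since $\liminf\operatorname{dist}(z^k,S)=0$. This proves (II).

Now let $\bar\gamma$ be the supremum of the $\gamma$ for which $\mathrm R(\gamma)$ holds. Boundedness gives $\mathrm D(\delta)$ for all $\delta<0$, so $\bar\gamma\ge\nu$ by (I).

If $S$ is a singleton, (I) and (II) give $\bar\gamma\ge\alpha\bar\gamma+\nu$. Otherwise $\nu>1-\alpha/2>1/2$, so $\alpha\nu+\nu-1>0$, and they give $\bar\gamma\ge\alpha\bar\gamma+2\nu-1$. In both cases $\bar\gamma\ge\gamma^*$.

Finally, for $1<\gamma<\gamma^*$,
$$\sum_{l\ge k}\|z^{l+1}-z^l\|\le2\Big(\sum_{l\ge k}l^{2\gamma-1}\|r^l\|^2\Big)^{1/2}\Big(\sum_{l\ge k}l^{1-2\gamma}\Big)^{1/2}=o(k^{1-\gamma}).$$
The limit belongs to $S$ by (3.2) and (3.7). ∎

*Proof of Proposition 3.2.* Case (b) was proved in Section 3.2. By (3.9), almost surely $\|z^k\|^2=O(\pi_k)$ and $\sum\|r^k\|^2/\pi_k<\infty$. This proves (a).

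In case (c), $\pi_k=k^{o(1)}$, so $\mathrm R(\gamma)$ holds for all $\gamma<1/2$. The global form of Lemma 2.1(iii), with (3.7), gives $\operatorname{dist}(z^k,S)\le k^{o(1)}\|r^k\|^\alpha$. The proof of (II) with $\nu=1$ uses boundedness only through this estimate, and its strict inequalities absorb the factor $k^{o(1)}$. It shows that $(z^k)$ converges. ∎

## 5 Application to minibatch and distributed optimization

In Problem (1.1), let $\mathcal X=\prod_j\mathcal X_j$, $\mathcal Y=\prod_j\mathcal Y_j$ and $D=\operatorname{diag}(D_j)$. The functions need not be separable. Let $\tau_k=\operatorname{diag}(\tau_{k,j}I)$ and $\sigma_k=\operatorname{diag}(\sigma_{k,j}I)$.

**Algorithm 2.** Define
$$\begin{aligned}\tilde y&=(I+\sigma_k\partial h^*)^{-1}(y^k+\sigma_kDx^k),\\ \tilde x&=(I+\tau_k\partial g)^{-1}\big(x^k-\tau_k\nabla f(x^k)-\tau_kD^*(2\tilde y-y^k)\big).\end{aligned}$$
For $j\in\zeta^{k+1}$, set $(x_j^{k+1},y_j^{k+1})=(1-\rho_k)(x_j^k,y_j^k)+\rho_k(\tilde x_j,\tilde y_j)$. Leave the other blocks unchanged.

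**Theorem 5.1.** *Suppose that (1.1) has a primal-dual solution, that $\nabla f,\partial g,\partial h$ are subanalytic, and that the sampling is as in Assumption 3.1. Let the stepsizes be deterministic, lie in a compact subset of $(0,\infty)$ and have increments $O(1/k)$. Let $(\rho_k)$ be a deterministic sequence in a compact subset of $(0,2)$, with*
$$\inf_{k,j}\ (2-\rho_k)\Big(\frac1{\tau_{k,j}}-\sigma_{k,j}\|D_j\|^2\Big)>\frac\beta2.$$
*Then almost every bounded trajectory of Algorithm 2 has finite length, converges to a primal-dual solution, and satisfies (3.4). Almost every trajectory is bounded if the increments are absolutely summable, or if $f,g,h$ are semialgebraic and the increments are $o(1/k)$.*

*Proof.* As in [2, 3], take
$$A(x,y)=(\partial g(x)+D^*y)\times(\partial h^*(y)-Dx),\qquad B(x,y)=(\nabla f(x),0),$$
$$P_k=\begin{pmatrix}\tau_k^{-1}&D^*\\D&\sigma_k^{-1}\end{pmatrix}.$$
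Then $(\tilde x,\tilde y)=T^k(x^k,y^k)$, and $P_k$ is block diagonal for $\mathcal Z_j=\mathcal X_j\times\mathcal Y_j$. Cocoercivity of $\nabla f$ gives (3.1) with $L=\operatorname{diag}(\beta I,0)$. The matrix inequalities of Assumption 3.1 follow from Schur complements and compactness. The graph of $A$ is the image of $\operatorname{gra}\partial g\times\operatorname{gra}\partial h$ under a linear isomorphism. Apply Theorem 3.1 and Proposition 3.2. ∎

The minibatch method of [1, Section 5] is the case where $D=I$, $\rho_k=1$ and $h$ is the indicator of the consensus subspace. In the network setting of [1, Section 6], $D_j$ copies $x_j$ to each edge at node $j$, $h$ enforces agreement on each edge, and the primal stepsize at $j$ is divided by its degree.

## 6 Examples

In Examples 6.1–6.3 we take $B=0$ and $\rho_k=1$, and $S=\{0\}$. In the first two, $p>0$ is rational and (3.2) holds with $\alpha=1/(p+1)$.

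**Example 6.1 (the exponent is optimal for every sampling).** Let $\mathcal Z_j=\mathbb R$, $(Az)_j=|z_j|^pz_j$, $P_k=I$ and $z^0=(1,\dots,1)$. After $n$ activations a coordinate equals $x_n$, where $x_n=x_{n+1}+x_{n+1}^{p+1}$. Thus $x_n\sim(pn)^{-1/p}$. By the law of large numbers, $\|z^k\|\asymp k^{-\alpha/(1-\alpha)}$ almost surely.

**Example 6.2 (the threshold for the metric).** Let $0<\nu<1$, take one block $\mathbb R^2=\mathbb C$, always active, and put $Az=|z|^p(p+i)z$. In the polar frame, the symmetric part of the Jacobian is
$$|z|^p\begin{pmatrix}p(p+1)&p/2\\p/2&p\end{pmatrix}\succeq0.$$
So $A$ is maximally monotone and semialgebraic.

Prescribe $z^k=k^{-\nu/p}e^{-i\varphi_k}$ with $\varphi_{k+1}-\varphi_k=(k+1)^{-\nu}$. Then $z^k-z^{k+1}=|z^{k+1}|^pd_kz^{k+1}$, where
$$d_k=(k+1)^\nu\big((1+1/k)^{\nu/p}e^{i(k+1)^{-\nu}}-1\big)\to i,\qquad d_{k+1}-d_k=O(1/k).$$
Regard $d_k$ and $u=p+i$ as real vectors, and set
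$$M_k=I-\frac{d_kd_k^\top}{|d_k|^2}+\frac{uu^\top}{\langle u,d_k\rangle}.$$
These matrices have a positive definite limit, and $M_kd_k=u$. Let $P_k=O_kM_kO_k^{-1}$, where $O_k$ is multiplication by $e^{-i\varphi_{k+1}}$. Then $P_k(z^k-z^{k+1})=Az^{k+1}$. Started at a large index, this is a trajectory of Algorithm 1 with
$$\|P_{k+1}-P_k\|=O(k^{-\nu}),\qquad|z^{k+1}-z^k|\sim k^{-\nu/(1-\alpha)}.$$

Thus $\gamma^*$ is optimal for a unique solution, and the length is infinite when $\nu\le1-\alpha$. Letting $p$ grow shows that no $\nu<1$ guarantees finite length on all semialgebraic problems. When the solution is not unique, the range $1-\alpha<\nu\le1-\alpha/2$ is not settled here.

**Example 6.3 (an error bound alone is not enough).** Again take one block $\mathbb C$, now with $P_k=I$. Put
$$m_1(s)=\min\{(s-2)_+,1\},\qquad m_2(s)=\min\{(s-1)_+,2\},$$
$$\phi(z)=m_1(|z|)\,iz+3m_2(|z|)\,z/|z|,\qquad\phi(0)=0.$$
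At $|z|=s$, the symmetric part of the Jacobian in the polar frame has diagonal entries $3m_2'$ and $3m_2/s$, and off-diagonal entry $sm_1'/2$. It is positive semidefinite, so the Lipschitz map $\phi$ is monotone. Let $s_n=4^{-2^n}$ and
$$Az=\sum_{n\ge0}s_n^3\,\phi(z/s_n^2).$$
This map is also monotone and Lipschitz.

For $|z|\ge3s_n^2$, the tangential component of $Az$ is at least $s_n|z|$. Hence $|Az|\ge|z|^2/3$ near $0$, and (3.2) holds there with $\alpha=1/2$.

For $|z|\le s_n$, the radial component is at most $12s_n^3$ and the tangential component is at most $2s_n|z|$. Since $z^k=z^{k+1}+Az^{k+1}$, we get $|z^k|-|z^{k+1}|\le14s_n^3$ whenever $|z^{k+1}|\le s_n$.

A trajectory with $z^0\neq0$ converges to $0$. For large $n$ it therefore has at least $s_n^{-2}/C$ points with $s_n/2\le|z|\le s_n$, each reached by a step of length at least $s_n^2/2$. Its length is infinite, and $\limsup\sqrt k\,|z^k|>0$. So the exponent $\alpha/(2(1-\alpha))$ of [8, 10] is attained here, and Theorem 3.1 fails without subanalyticity.

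**Example 6.4 (unrestricted stepsizes).** In Algorithm 2 take one block, $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$, $h=\iota_{\{0\}}$, $D=1$ and $\rho_k=1$. Let $(\tau_k,\sigma_k)$ alternate between $(\frac14,2)$ and $(2,\frac14)$. The hypotheses of [1, Theorem 3.2] hold with $\beta=\frac14$.

Each step maps $(x,y)$ to $(-\tau_ky,\ y+\sigma_kx)$. The matrix of two consecutive steps has trace $-49/16$ and determinant $1/4$, so it has an eigenvalue below $-2$. For almost every starting point, $(x^k)$ is unbounded.

## References

[1] M. Wen, S. Yue, Y. Tang, J. Peng, A stochastic coordinate descent primal-dual algorithm with dynamic stepsize for large-scale composite optimization, arXiv:1604.04172.

[2] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013), 460–479.

[3] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013), 667–681.

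[4] P. Bianchi, W. Hachem, F. Iutzeler, A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization, IEEE Trans. Automat. Control 61 (2016), 2947–2957.

[5] P. L. Combettes, J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015), 1221–1248.

[6] P. L. Combettes, B. C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, Optimization 63 (2014), 1289–1318.

[7] A. Chambolle, C. Delplancke, M. J. Ehrhardt, C.-B. Schönlieb, J. Tang, Stochastic primal dual hybrid gradient algorithm with adaptive step-sizes, arXiv:2301.02511.

[8] J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.

[9] T. Liu, B. F. Lourenço, Concrete convergence rates for common fixed point problems under Karamata regularity, arXiv:2407.13234.

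[10] Z. Yang, L. Jiang, T. Liu, M.-C. Yue, An error bound-based convergence analysis framework for a class of randomized algorithms, arXiv:2603.17438.

[11] Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643.

[12] H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013), 91–129.

[13] P. Bénilan, M. G. Crandall, Regularizing effects of homogeneous evolution equations, in Contributions to Analysis and Geometry, Johns Hopkins University Press, 1981, 23–39.

[14] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

[15] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

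[16] E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988), 5–42.

[17] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[18] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
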